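\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hc}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat\alpha}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\artanh}{artanh}

\title{Arc-gv maximizes the margin at a cube-root rate in the worst case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Breiman's arc-gv changes one line of AdaBoost and converges to the maximum margin without an accuracy parameter.
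We determine how fast it converges.
On $m$ examples, all but $O(\eps^{-3}\log m)$ of its rounds have margin within $\eps$ of the maximum.
Once $m$ exceeds a fixed power of $1/\eps$, there are binary hypothesis classes on which it needs $\Omega(\eps^{-3}\log m)$ rounds, even when every round uses a best hypothesis.
Arc-gv is therefore slower than accuracy-tuned boosting by a factor of order $1/\eps$.
On any one fixed data set the exponent drops to two, which is also sharp.
The previous bound, in both regimes, had exponent $(3-\rho)/(1-\rho)$ at maximum margin $\rho$.
The proofs use an exact information ledger for exponential weights.
The hard instances keep the example weights at a nearly constant relative entropy from a hidden distribution, so the intrinsic-time cost of every round comes out of the margin.
\end{abstract}

\section{Introduction}

A boosting algorithm builds a weighted vote one hypothesis at a time.
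The margin of the vote is its smallest normalized agreement with a training label.
AdaBoost \cite{FS97} can fail to maximize the margin \cite{RDS04}.
Breiman \cite{Breiman99} introduced arc-gv to maximize it, and the algorithm became the standard test case for the margin theory of boosting \cite{RS06}.

The data form a matrix with entries in $\{-1,+1\}$.
Its $m$ rows are examples and its columns are hypotheses, with $h(i)=+1$ when $h$ is correct on example $i$.
After $t$ rounds the booster has played columns $h_1,\dots,h_t$ with coefficients $\alpha_1,\dots,\alpha_t\ge0$, and
\[
M_t:=\sum_{u\le t}\alpha_uh_u,\qquad
s_t:=\sum_{u\le t}\alpha_u,\qquad
\mu_t:=\frac{\min_iM_t(i)}{s_t}.
\]
The \emph{margin} $\mu_t$ is at most the \emph{maximum margin} $\rho$, the largest margin of any convex combination of columns.
Round $t$ weights the examples by $p_t(i)\propto e^{-M_{t-1}(i)}$ and receives a column $h_t$ with \emph{edge} $r_t:=\ip{p_t}{h_t}$.
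AdaBoost sets $\alpha_t=\artanh r_t$.
Apart from a safeguard against long steps, arc-gv sets
\[
\alpha_t=\artanh r_t-\artanh\mu_{t-1}.
\]

Breiman proved convergence but gave no rate, and the rate remained open for several years \cite{MR03,RW05}.
Rudin, Schapire and Daubechies \cite{RSD07} obtained the first one: order $\eps^{-(3-\rho)/(1-\rho)}$ rounds suffice for margin $\rho-\eps$.
An algorithm that is told $\eps$ needs only $O(\eps^{-2}\log m)$ rounds \cite{RW05}.
To our knowledge, it has since been unknown whether this gap belongs to arc-gv or to its analysis.
We show that the worst-case complexity of arc-gv is $\Theta(\eps^{-3}\log m)$.

\subsection{The mechanism: each step pays half of the current gap}

We use the exact accounting for exponential weights developed by Balsubramani \cite{Bal26}.
In that accounting, boosting is a local update whose learning rate is the coefficient $\alpha_t$.
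Each round has a \emph{pressure} $a_t$, the level at which the update is exactly normalized: $p_{t+1}=p_te^{-\alpha_t(h_t-a_t)}$.
The pressure falls short of the edge by $\alpha_tQ_t$, where $Q_t$ is the round's \emph{intrinsic-time} increment.
Summing over rounds gives
\begin{equation}\label{eq:ledger}
s_t(\rho-\mu_t)=
\underbrace{\sum_{u\le t}\alpha_u^2Q_u}_{\textup{intrinsic-time cost}}
-\underbrace{\sum_{u\le t}\alpha_u(r_u-\rho)}_{\textup{edge surplus}}
+\underbrace{\log\Bigl(m\max_ip_{t+1}(i)\Bigr)}_{\textup{terminal information}}.
\end{equation}

An informal reading of \eqref{eq:ledger} already suggests the exponent.
The arc-gv coefficient puts the pressure about halfway between the current margin and the edge.
If there is no edge surplus, the unnormalized deficit $x=s(\rho-\mu)$ then grows according to $dx/ds\approx x/(2s)$.
Hence $x$ grows like $\sqrt s$, and the gap reaches $\eps$ when $s$ is of order $\eps^{-2}$.
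By then the steps have length about $\eps$, so this takes order $\eps^{-3}$ rounds.

\subsection{The role of the edge surplus}

A weak learner that returns a best column can produce a surplus, and the surplus can cancel the intrinsic-time cost.
On a fixed matrix it eventually does so, up to a bounded remainder.
A lower bound must therefore exhibit a matrix on which the \emph{best} edge stays just above $\rho$ for a long time.
Each column has to be best in its own round, and worse than the played column in every earlier and later round.

Statistically independent columns could achieve this.
However, they concentrate the weights at the rate of the intrinsic-time cost, so $\log m$ would have to be as large as that cost.
We instead choose columns that pull the weights toward a hidden distribution, by just enough to offset the concentration.
Polynomially many examples then suffice.

\subsection{Contributions}

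\paragraph{The worst-case rate.}
Theorem~\ref{thm:upper} bounds the number of rounds with margin below $\rho-\eps$ by $1+36\eps^{-3}\log m$.
Theorem~\ref{thm:lower} matches this up to a constant factor with an exhaustive weak learner.
Both results also hold for the approximate coordinate ascent boosting of \cite{RSD07}.

\paragraph{The rate on a fixed matrix.}
Theorem~\ref{thm:fixed} gives $O(\eps^{-2})$ rounds with a constant that depends on the matrix, and shows that this exponent is attained.

\paragraph{A converse for general coefficient rules.}
Theorem~\ref{thm:attain} removes the edge surplus for every rule whose coefficients vary in a mildly regular way.
As a consequence, the classical margin bound for a regular step-size schedule is tight.
No such schedule has gap $O(\sqrt{(\log m)/t})$ at all times (Corollary~\ref{cor:schedule}).

\paragraph{Overlap with earlier analyses.}
The identities of Section~\ref{sec:core} are not new.
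They specialize the pressure-target identities of \cite{Bal26} to sign vectors, and the smooth-margin recursion among them is already in \cite{RSD07}.
The proof of Theorem~\ref{thm:upper} refines the argument of \cite{RSD07} with a new monotone quantity.
The main new ingredient is the construction of Section~\ref{sec:attain}.

\paragraph{Guide to the paper.}
Section~\ref{sec:core} sets up the ledger, Section~\ref{sec:rates} derives the upper bounds, and Section~\ref{sec:attain} gives the lower bounds.
Section~\ref{sec:related} discusses related work.
All proofs are in Appendix~\ref{sec:proofs}.

Logarithms are natural, and products and functions of vectors are taken coordinatewise.
We write $\Delta_m$ for the probability simplex on the rows, $\Hc$ for Shannon entropy, and $\KL$ for relative entropy.

\section{Core identities}\label{sec:core}

\subsection{Three forms of the algorithm}

We assume throughout that $0<\rho<1$.
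Thus the data are separable, no column is perfect, and $m\ge2$.
By the minimax theorem, $\rho=\min_{q\in\Delta_m}\max_h\ip qh$.
A weak learner is \emph{adequate} if $r_t\ge\rho$ in every round.
It is \emph{exhaustive} if it returns a column of largest edge, with ties broken by lowest index.
An exhaustive learner is adequate.

The \emph{smooth margin} of \cite{RSD07} is $g_t:=-s_t^{-1}\log\sum_ie^{-M_t(i)}$, and it satisfies $g_t\le\mu_t$.
Put $\mu_0=g_0=0$.
We study the coefficient
\begin{equation}\label{eq:coef}
\alpha_t=\min\{\bar\alpha,\ \artanh r_t-\artanh\theta_t\}
\end{equation}
under three choices of the target $\theta_t$ and the cap $\bar\alpha$.
\begin{center}
\begin{tabular}{lll}
\toprule
Form & Target $\theta_t$ & Cap $\bar\alpha$\\
\midrule
Capped arc-gv \cite{Breiman99} & $\mu_{t-1}$ & $1/2$\\
Arc-gv with AdaBoost steps at nonpositive margins & $\max\{0,\mu_{t-1}\}$ & $\infty$\\
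Approximate coordinate ascent boosting \cite{RSD07} & $\max\{0,g_{t-1}\}$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
Breiman works with $\{0,1\}$-valued errors and steps in $[0,1]$, which corresponds to the cap $1/2$ here.
We use the convention $\artanh(-1)=-\infty$.
Every result below about arc-gv holds for each of the three forms.
Progress is measured by
\[
N(\eps):=\#\{t\ge1:\ \mu_t<\rho-\eps\}.
\]
In particular, some round $t\le N(\eps)+1$ has margin at least $\rho-\eps$.

\subsection{The one-step identity and the margin ledger}

For a sign vector, the pressure and the intrinsic-time increment depend only on the edge and the coefficient.
Define
\[
f_t(x):=\tanh\bigl(\artanh r_t-(1-x)\alpha_t\bigr),\qquad
a_t:=\int_0^1f_t(x)\,dx,\qquad
Q_t:=\int_0^1x\bigl(1-f_t(x)^2\bigr)\,dx\le\tfrac12 .
\]

\begin{lemma}[One-step balance \cite{Bal26,RSD07}]\label{lem:step}
For any coefficient $\alpha_t\ge0$,
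\[
p_{t+1}=p_te^{-\alpha_t(h_t-a_t)},\qquad
r_t-a_t=\alpha_tQ_t,\qquad
\ip{p_{t+1}}{h_t}=f_t(0).
\]
Consequently, for every $q\in\Delta_m$,
\begin{equation}\label{eq:kl}
\KL(q\|p_{t+1})-\KL(q\|p_t)=\alpha_t\bigl(\ip q{h_t}-a_t\bigr).
\end{equation}
\end{lemma}

The cumulative object is the \emph{smooth deficit} $\Phi_t:=\rho s_t+\log\sum_ie^{-M_t(i)}$.
It equals $s_t(\rho-g_t)$ when $s_t>0$.

\begin{proposition}[Margin ledger]\label{prop:ledger}
For any nonnegative coefficients and every $q\in\Delta_m$,
\begin{align}
\Phi_t&=\log m+\sum_{u\le t}\alpha_u(\rho-a_u),\label{eq:phi}\\
\Phi_t&=\Hc(q)+\sum_{u\le t}\alpha_u\bigl(\rho-\ip q{h_u}\bigr)+\KL(q\|p_{t+1}).\label{eq:var}
\end{align}
If $s_t>0$, then \eqref{eq:ledger} holds and $0\le s_t(\rho-\mu_t)\le\Phi_t$.
\end{proposition}

\paragraph{Reading the balance in two directions.}
For an upper bound, we take $q$ in \eqref{eq:kl} to be an optimal distribution of the game and show that the weights approach the optimal set.
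For a lower bound, we fix $q$ and treat \eqref{eq:kl} as a specification for the next column.
If $\ip q{h_t}=a_t$, the weights come no closer to $q$, and the $q$-average of $M_t$ grows by only $\alpha_ta_t$.

\section{Rates from the ledger}\label{sec:rates}

\subsection{A bound that holds for every matrix}

Write $e_t:=\rho-\theta_t$ for the gap to the target, $d_t:=r_t-\rho$ for the surplus, and $\Delta\Phi_t:=\Phi_t-\Phi_{t-1}$.
The next lemma is the precise form of the halving described in the introduction.

\begin{lemma}[Pressure of an arc-gv step]\label{lem:half}
Run arc-gv with an adequate learner, and let $\omega_t:=\frac12+\frac14\max\{0,-\theta_t\}$.
Then
\[
\rho-a_t\le\omega_te_t-(1-\omega_t)d_t
\qquad\text{and}\qquad
\Delta\Phi_t\le\min\Bigl\{1,\ \frac{\alpha_t}2,\ \alpha_te_t\Bigl(\frac12+\frac{e_t}4\Bigr)\Bigr\}.
\]
\end{lemma}

These bounds make $(\Phi_t+1)^2/(s_t-\Phi_t)$ nonincreasing once $s_t\ge4\log m$.
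Long steps cause no loss in the exponent, because no single round adds more than one to the smooth deficit.

\begin{theorem}[Cubic upper bound]\label{thm:upper}
Run arc-gv with an adequate learner.
Then $\Phi_t\le6\sqrt{s_t\log m}$ whenever $s_t\ge4\log m$.
Moreover, for every $0<\eps\le\min\{\rho,1/2\}$,
\[
N(\eps)\le1+\frac{36\log m}{\eps^3}.
\]
\end{theorem}

\subsection{The rate on a fixed matrix}

Let $P^\star:=\{q\in\Delta_m:\ip qh\le\rho\text{ for every column }h\}$ be the set of optimal example distributions.
On a fixed matrix, the columns that are not tight throughout $P^\star$ receive finite total weight.
The smooth deficit then stays bounded.

\begin{theorem}[Quadratic rate on a fixed matrix]\label{thm:fixed}
Fix a matrix and run arc-gv with the exhaustive learner.
Then $\bar\Phi:=\sup_t\Phi_t$ is finite, and
\[
N(\eps)\le1+\bar\Phi\,\eps^{-2}\qquad\text{for all }0<\eps\le\min\{\rho,1/2\}.
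\]
Suppose in addition that $P^\star$ is a single distribution that is not uniform on its support.
Then $\liminf_t\sqrt t\,(\rho-\mu_t)>0$, and so $N(\eps)=\Theta(\eps^{-2})$ as $\eps\downarrow0$.
\end{theorem}

For an example, take five rows and five columns that err exactly on $\{1\}$, $\{2\}$, $\{3,4\}$, $\{3,5\}$ and $\{4,5\}$.
Then $\rho=3/7$ and $P^\star=\{(2,2,1,1,1)/7\}$.

Theorem~\ref{thm:fixed} shows that a cubic lower bound needs a family of matrices that grows as $\eps$ shrinks.
The next section builds one with polynomially many rows.

\section{Matrices that attain the ledger}\label{sec:attain}

The construction applies to a general class of boosters.
A \emph{coefficient rule} is a deterministic procedure that knows the number of rows and the columns played so far.
Before round $t$ it announces a function $A_t:[0,1)\to[0,\infty)$ that is $2$-Lipschitz on $[0,1/2]$, and it then uses $\alpha_t=A_t(r_t)$.
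Arc-gv is such a rule, with $A_t$ the positive part of \eqref{eq:coef}.

Given a level $\rho$, we call $\ha_t:=A_t(\rho)$ the \emph{proposal} of round $t$.
Given a horizon $T$, a sequence of proposals is \emph{regular} if
\begin{equation}\label{eq:regular}
1/T\le\ha_t\le\alpha_0\quad\text{for all }t,
\qquad\qquad
\ha_u\le\sqrt{\ha_t}\quad\text{for all }t\le u.
\end{equation}
Here $\alpha_0$ is the absolute constant of the next proposition.
Regular proposals need not be monotone.
We write $\xi:=3T^{-6}$.

\subsection{Holding the best edge at a prescribed level}

\begin{proposition}[Columns with negligible surplus]\label{prop:core}
There are absolute constants $\alpha_0\in(0,1/42]$ and $T_0$ with the following property.
Let $T\ge T_0$, $n=2T^8$ and $\rho\in[1/4,2/5]$, and fix a coefficient rule on $n$ rows.
There are $\nu\in\Delta_n$ and vectors $h_1,\dots,h_{T'}\in\{-1,+1\}^n$ such that, when the vectors are played in order,
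\begin{enumerate}[label=\textup{(\roman*)}]
\item either $T'=T$, or $T'<T$ and $\ha_1,\dots,\ha_{T'+1}$ is not regular;
\item $\rho<r_t\le\rho+\xi$, $\ \rho-a_t\ge\alpha_t/5$, and $0<\ip\nu{h_t}<\rho$ for all $t\le T'$;
\item $0<\ip{p_t}{h_u}<\rho$ for all distinct $t,u\le T'$.
\end{enumerate}
\end{proposition}

\paragraph{How the columns are chosen.}
Up to truncation and rounding, the column of round $t$ is
\[
\rho-\delta_t\Bigl(\frac{\nu}{p_t}-1\Bigr).
\]
Its edge under $p_t$ is $\rho$ for every value of $\delta_t$.
We choose $\delta_t$ so that its mean under $\nu$ is the pressure $a_t$.
By \eqref{eq:kl}, all the weights then lie on one level set of the convex function $\KL(\nu\|\cdot)$.
The column is an outward normal to that level set at $p_t$, so its edge is smaller under every earlier weight vector.

Later weight vectors depend on how the column was rounded to signs, and they need a separate argument.
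When tested against old columns, the boosting update acts like a step that mixes the weights toward $\nu$.
An old column has edge below $\rho$ just after it is played, and also under $\nu$.
It therefore stays below $\rho$.

\subsection{Assembling the matrix}

Two more blocks complete the instance.
An opening block makes the booster accumulate a deficit of order $\log m$.
A witness block certifies the margin $\rho$ and is never played during the slow phase.
Put $\gamma_0:=\alpha_0/2$.

\begin{theorem}[Attainment of the ledger]\label{thm:attain}
There are absolute constants $T_1$ and $C_0$ with the following property.
Let $T\ge T_1$ and $m\ge T^{C_0}$, and fix a coefficient rule.
There is a sign matrix with at most $m$ rows and $O(T^2)$ columns, closed under negation of columns, whose maximum margin is $\rho=\frac13+\gamma$ with $\gamma\in[\gamma_0/2,\gamma_0]$.
For some $1\le\tau\le T$, the run with the exhaustive learner satisfies the following.
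\begin{enumerate}[label=\textup{(\roman*)}]
\item For $1\le t\le\tau$ we have $\min_iM_t(i)\le s_t/3$.
\item If $\tau<T$, then $S:=s_\tau\ge\frac12\log m$.
\item If $\tau<T$, $\tau\le t\le T$, and $\ha_{\tau+1},\dots,\ha_t$ is regular, then $\rho<r_u\le\rho+\xi$ and $\rho-a_u\ge\alpha_u/5$ for $\tau<u\le t$, and
\begin{equation}\label{eq:twosided}
Y_t\le s_t(\rho-\mu_t)\le\Phi_t\le\tfrac32Y_t,
\qquad\text{where}\quad
Y_t:=\gamma S+\sum_{u=\tau+1}^t\alpha_u(\rho-a_u).
\end{equation}
\end{enumerate}
\end{theorem}

The lower side of \eqref{eq:twosided} has constant one.
This matters for arc-gv, whose steps are computed from the deficit: a constant lost there would change the exponent.

\subsection{Consequences for arc-gv and for fixed schedules}

\begin{theorem}[Cubic lower bound]\label{thm:lower}
There are absolute constants $c,C,\eps_0>0$ with the following property.
For each form of arc-gv, every $0<\eps\le\eps_0$ and every $m\ge\eps^{-C}$, there is a sign matrix with at most $m$ rows, closed under negation of columns and with $\rho\in[1/3,2/5]$, on which the run with the exhaustive learner satisfies
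\[
\mu_t<\rho-\eps\qquad\text{for all }1\le t\le c\,\eps^{-3}\log m .
\]
\end{theorem}

In this range, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that both $N(\eps)$ and the first time of reaching margin $\rho-\eps$ have worst-case order $\eps^{-3}\log m$.
The worst case is taken over matrices with at most $m$ rows and $\rho\ge\eps$.

The same construction limits what a schedule fixed in advance can do.

\begin{corollary}[Tightness of the schedule bound]\label{cor:schedule}
Let $T\ge T_1$ and $m\ge T^{C_0}$.
Fix a regular sequence $\alpha_1,\dots,\alpha_T$, and put $V_t:=\sum_{u\le t}\alpha_u^2$ and $c_0:=\gamma_0/8$.
With the exhaustive learner, every matrix with at most $m$ rows has $\rho-\mu_t\le(\log m+V_t/2)/s_t$.
Some such matrix has
\[
\rho-\mu_t\ge c_0\min\Bigl\{1,\frac{\log m+V_t}{s_t}\Bigr\}\quad\text{for all }t\le T,
\qquad\text{and}\qquad
\sum_{t\le T:\ \rho-\mu_t<c_0}\frac{\log m}{t^2(\rho-\mu_t)^2}\le\frac4{c_0^2}.
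\]
In particular, if $m=\lceil T^{C_0}\rceil$ and the schedule guarantees $\rho-\mu_t\le B\sqrt{(\log m)/t}$ for all $t\le T$, then $B=\Omega(\sqrt{\log T})$.
\end{corollary}

\section{Related work}\label{sec:related}

Table~\ref{tab:rates} compares the bounds for arc-gv.
The discussion is organized by the ingredient of the analysis that each line of work concerns.

\begin{table}[ht]
\centering
\caption{Rounds for arc-gv to reach margin $\rho-\eps$. The earlier lower bound holds for boosters in general.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Question & Earlier bound & This paper\\
\midrule
Upper bound, all matrices & order $\eps^{-(3-\rho)/(1-\rho)}$ \cite{RSD07} & $O(\eps^{-3}\log m)$\\
Lower bound, exhaustive learner & $\Omega(\eps^{-2}\log m)$ \cite{KY15,GLM19} & $\Omega(\eps^{-3}\log m)$\\
Fixed matrix, exhaustive learner & order $\eps^{-(3-\rho)/(1-\rho)}$ \cite{RSD07} & $O(\eps^{-2})$, attained\\
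\bottomrule
\end{tabular}
\end{table}

\subsection{Rates for margin maximization}

The closest work is \cite{RSD07}.
Let $t_0$ be the first round with positive smooth margin.
That paper bounds the time to margin $\rho-\eps$ by $t_0+(s_{t_0}+\log2)\,\eps^{-(3-\rho)/(1-\rho)}$, for arc-gv and for two smooth-margin algorithms.
The integral formula for the pressure, and the use of the concavity of $\tanh$ to bound it, come from there.

R\"atsch and Warmuth \cite{RW05} set the target to the smallest observed edge minus a given accuracy $\eps$, and obtain $O(\eps^{-2}\log m)$ rounds.
This order is optimal when $m$ is a large enough power of $1/\eps$ \cite{KY15,GLM19}.
Telgarsky \cite{Tel13} analyzes margins under shrinkage.
The upper bound in Corollary~\ref{cor:schedule} is the mirror-descent bound of Freund, Grigas and Mazumder \cite{FGM13}.

For the exponential loss of AdaBoost, Mukherjee, Rudin and Schapire \cite{MRS13} likewise distinguish a uniform rate from a faster rate on each fixed data set.
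Their second rate, like that of Telgarsky \cite{Tel12}, rests on a decomposition of the examples.
Theorem~\ref{thm:fixed} uses an analogous decomposition of the columns.

\subsection{Hard instances for greedy methods}

Rudin, Schapire and Daubechies \cite{RSD07} construct runs of AdaBoost whose edges stay in a prescribed short interval.
Their weak learner is allowed to pass over better columns.
Proposition~\ref{prop:core} must make each column the best one, and must do so for a shrinking step size with few rows.

Adding one dictionary element per round, and then checking its correlation with all earlier and later iterates, is the pattern of the lower bounds for matching pursuit \cite{LT03,KS23}.
Those constructions work in Hilbert space and place no limit on the dimension.
Here the entries are signs, and the logarithm of the dimension appears in the bound to be proved.
Our rounding step is the linear-algebra argument familiar from Beck and Fiala \cite{BF81}.
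The opening block is a variant of the small example without a finite minimizer in \cite{Sch10}.

\subsection{Exact accounting for exponential weights}

The relative-entropy analysis of multiplicative weights in games goes back to Freund and Schapire \cite{FS99}.
Balsubramani \cite{Bal26} keeps it as an identity, isolates the intrinsic-time cost, and interprets boosting coefficients as pressure targets.
We take from that paper the view that the cost is an amount the algorithm actually pays, which is what allows the identity to specify a hard instance.
The mixing recursion that controls old columns has the form of the fixed-share update \cite{HW98}.
In our setting it is induced by the data, and the booster does no mixing of its own.

\section{Discussion}

Arc-gv replaces an accuracy parameter by the observed gap between edge and margin.
Its early steps are therefore long, and their intrinsic-time cost stays in the vote unless a later surplus repays it.
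A fixed matrix eventually supplies that surplus.
A matrix with polynomially many rows can withhold it for order $\eps^{-3}\log m$ rounds.

Corollary~\ref{cor:schedule} concerns stagewise boosting, where one coefficient serves as both learning rate and voting weight.
Separating the two removes the obstruction.
Exponential weights recomputed from the prior at a decreasing rate, combined with an unweighted vote, has gap $O(\sqrt{(\log m)/t})$ at all times by the standard regret bound \cite{CBL06,FS99}.

The lower bounds have limited scope in two respects.
Their constants are large and have not been optimized, and they require $m\ge\eps^{-C}$.
We do not determine the worst case for smaller $m$, or for structured classes such as decision stumps.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:core} (core identities)}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
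Let $R=\artanh r_t$.
Since $h_t$ is a sign vector,
\[
Z(\alpha):=\ip{p_t}{e^{-\alpha h_t}}=\cosh\alpha-r_t\sinh\alpha=\frac{\cosh(R-\alpha)}{\cosh R}.
\]
Thus $-(\log Z)'(\alpha)=\tanh(R-\alpha)$.
At $\alpha=\alpha_t$ this says $\ip{p_{t+1}}{h_t}=f_t(0)$.
Integrating gives $Z(\alpha_t)=e^{-\alpha_ta_t}$, which is the stated form of the update.
Integration by parts and $f_t'=\alpha_t(1-f_t^2)$ give $r_t-a_t=\int_0^1xf_t'(x)\,dx=\alpha_tQ_t$.
Averaging $\log(p_t/p_{t+1})=\alpha_t(h_t-a_t)$ under $q$ gives \eqref{eq:kl}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ledger}]
The normalizers multiply to $m^{-1}\sum_ie^{-M_t(i)}=\exp(-\sum_{u\le t}\alpha_ua_u)$, which is \eqref{eq:phi}.
Equation \eqref{eq:var} follows from
\[
\KL(q\|p_{t+1})=-\Hc(q)+\ip q{M_t}+\log\sum_ie^{-M_t(i)}.
\]
Taking $q$ to be a point mass on a row that minimizes $M_t$ gives $s_t(\rho-\mu_t)=\Phi_t+\log\max_ip_{t+1}(i)\le\Phi_t$.
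The left side is nonnegative by the definition of $\rho$.
Substituting \eqref{eq:phi} and $\rho-a_u=\alpha_uQ_u-(r_u-\rho)$ yields \eqref{eq:ledger}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rates} (rates from the ledger)}

In all three forms we have $\theta_t\le\rho\le r_t$, and
\begin{equation}\label{eq:target}
g_{t-1}\le\theta_t\le\max\{0,\mu_{t-1}\},
\qquad
\alpha_t\ge\min\{\tfrac12,\ e_t+d_t\}.
\end{equation}
In particular $s_1>0$, and $e_t\le\Phi_{t-1}/s_{t-1}$ for $t\ge2$.

\begin{proof}[Proof of Lemma~\ref{lem:half}]
If $\alpha_t=0$, then $e_t=d_t=0$ and $a_t=\rho$, so there is nothing to prove.
Otherwise $r_t-a_t=(r_t-f_t(0))\,\bar x$, where $\bar x$ is the mean of the density on $[0,1]$ proportional to $f_t'$.
By \eqref{eq:coef}, $f_t\ge\theta_t$ on $[0,1]$.

Put $b=\max\{0,-\theta_t\}$.
A negative target occurs only in the capped form, where $\alpha_t\le1/2$.
Hence $(\log f_t')'=-2\alpha_tf_t\le b$ in all cases.
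The density proportional to $f_t'(x)e^{-bx}$ is therefore nonincreasing and has mean at most $1/2$.
Under exponential tilting, the derivative of the mean is a variance, which is at most $1/4$ on $[0,1]$.
So $\bar x\le\frac12+\frac b4=\omega_t$, and $r_t-a_t\le\omega_t(e_t+d_t)$.
This is the first claim.

By \eqref{eq:phi}, $\Delta\Phi_t=\alpha_t(\rho-a_t)$.
Since $b\le e_t$ and $\omega_t\le1$, the third bound on $\Delta\Phi_t$ follows.
If $\theta_t<0$, then $\rho-a_t\le\alpha_tQ_t\le1/4$ and $\alpha_t\le1/2$, which gives the other two.
If $\theta_t\ge0$, then $\rho-a_t\le e_t/2\le1/2$.
In that case, with $R=\artanh r_t$,
\begin{equation}\label{eq:jump}
\Delta\Phi_t=\int_{R-\alpha_t}^R(\rho-\tanh x)\,dx
\le\int_{\artanh\theta_t}^{\artanh\rho}(\rho-\tanh x)\,dx
\le\int_0^\infty(1-\tanh x)\,dx=\log2 ,
\end{equation}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
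Lemma~\ref{lem:half} gives $\Phi_t\le\log m+s_t/2$.
Let $t_1$ be the first round with $s_t\ge4\log m$, if there is one.
For $t\ge t_1$ we have $s_t-\Phi_t\ge\log m$, and we claim that
\[
K_t:=\frac{(\Phi_t+1)^2}{s_t-\Phi_t}
\]
is nonincreasing.
Fix $t>t_1$ and abbreviate $\Phi=\Phi_{t-1}$, $s=s_{t-1}$ and $\Delta=\Delta\Phi_t$.
If $\Delta\le0$, the numerator does not increase and the denominator does not decrease.
If $\Delta>0$, then $0<e_t\le\Phi/s$, and Lemma~\ref{lem:half} gives
\[
\alpha_t\ge\frac{2\Delta}{e_t(1+e_t/2)}\ge\Delta\Bigl(\frac2{e_t}-1\Bigr)\ge\Delta\Bigl(\frac{2s}\Phi-1\Bigr).
\]
So $\alpha_t-\Delta\ge2\Delta(s-\Phi)/\Phi$, and the denominator grows by a factor of at least $1+2\Delta/\Phi$.
Since $\Delta\le1$, the numerator grows by the factor
\[
1+\Delta\,\frac{2\Phi+2+\Delta}{(\Phi+1)^2}\le1+\frac{2\Delta}\Phi .
\]
This proves the claim.

At time $t_1$ we have $\Phi_{t_1}+1\le\Phi_{t_1-1}+2\le3\log m+2\le6\log m$.
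Hence $K_t\le36\log m$ and $\Phi_t\le6\sqrt{s_t\log m}$ for $t\ge t_1$.
It follows that $\rho-\mu_t\le6\sqrt{(\log m)/s_t}$.
This last inequality also holds when $s_t<4\log m$, because $\rho-\mu_t\le2$.

Suppose $\mu_t<\rho-\eps$.
Then $s_t<36\eps^{-2}\log m$, and \eqref{eq:target} gives $e_{t+1}\ge\eps$ and $\alpha_{t+1}\ge\eps$.
At the $j$th such round we therefore have $(j-1)\eps\le s_t<36\eps^{-2}\log m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
If $s_t$ is bounded, so is $\Phi_t\le\log m+s_t/2$.
To prove $\bar\Phi<\infty$ we may thus assume $s_t\to\infty$.
Then $e_t\to0$ by Theorem~\ref{thm:upper}, so $\theta_t\ge0$ for large $t$.
For such $t$, Lemma~\ref{lem:half} gives
\begin{equation}\label{eq:late}
\Delta\Phi_t\le\tfrac12\alpha_t(e_t-d_t).
\end{equation}
Also $\limsup_t\Delta\Phi_t\le0$, by the middle term of \eqref{eq:jump}.

\emph{Step 1: the weights approach $P^\star$.}
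For $p$ of full support, let $E(p):=\min_{q\in P^\star}\KL(q\|p)$ and $d(p):=\max_h\ip ph-\rho$.
The learner is exhaustive, so $d_t=d(p_t)$.
By \eqref{eq:kl}, $E(p_{t+1})\le E(p_t)+\Delta\Phi_t$.

If $d(p^{(j)})\to0$, then a subsequence converges to some $q\in P^\star$, and along it $E(p^{(j)})\le\KL(q\|p^{(j)})\to0$.
Hence for each $\eta>0$ there is $c\in(0,1/2]$ such that $E(p)\ge\eta$ implies $d(p)\ge c$.
In any sufficiently late round with $E(p_t)\ge\eta$, \eqref{eq:target} and \eqref{eq:late} give $\Delta\Phi_t\le-c^2/4$.
Thus $E(p_t)$ eventually falls by a fixed amount whenever it is at least $\eta$, while its upward jumps tend to zero.
So $\limsup_tE(p_t)\le\eta$ for every $\eta$, that is, $E(p_t)\to0$.
Pinsker's inequality gives $d_t\to0$.
Since $\rho<1$, also $\alpha_t\to0$.

\emph{Step 2: the smooth deficit is bounded.}
Call a column $h$ \emph{tight} if $\ip qh=\rho$ for all $q\in P^\star$.
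By averaging, there are $q^\circ\in P^\star$ and $\kappa>0$ such that $\ip{q^\circ}h\le\rho-\kappa$ for every column that is not tight.
Let $\mathcal A\supseteq P^\star$ be the set of $q\in\Delta_m$ with $\ip qh=\rho$ for all tight $h$.
Define
\[
J_t(q):=\Hc(q)+\sum_{u\le t}\alpha_u\bigl(\rho-\ip q{h_u}\bigr),
\qquad
J_t^\star:=\max_{q\in\mathcal A}J_t(q),
\]
and let $q_t$ be a maximizer.
By \eqref{eq:var}, $q_t$ minimizes $\KL(\cdot\|p_{t+1})$ over $\mathcal A$, so
\[
\Phi_t-J_t^\star=\KL(q_t\|p_{t+1})\le E(p_{t+1})\to0 .
\]
Together with $\alpha_t\to0$, this gives $\|q_t-p_t\|_1\to0$.

A round that plays a tight column leaves $J_t^\star$ unchanged.
In any other round, since $r_t\ge\rho$,
\[
J_t^\star-J_{t-1}^\star\le\alpha_t\bigl(\rho-\ip{q_t}{h_t}\bigr)\le\alpha_t\|q_t-p_t\|_1,
\]
which is at most $\kappa\alpha_t/2$ for large $t$.
Let $s_t'$ be the total coefficient given so far to columns that are not tight.
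Then, for a constant $C$ independent of $t$,
\[
\kappa s_t'\le J_t(q^\circ)\le J_t^\star\le C+\kappa s_t'/2 .
\]
Hence $s_t'$, $J_t^\star$ and $\Phi_t$ are bounded.
A round with $\mu_t<\rho-\eps$ has $s_t<\bar\Phi/\eps$ and $\alpha_{t+1}\ge\eps$, which gives the bound on $N(\eps)$.

\emph{Step 3: sharpness.}
Let $P^\star=\{q^\star\}$, with $q^\star$ not uniform on its support.
We have $e_t+d_t\to0$: this was shown above when $s_t\to\infty$, and it follows from \eqref{eq:target} when $s_t$ is bounded.
Hence $\mu_t\to\rho$ and $p_t\to q^\star$.
Moreover,
\[
s_t(\rho-\mu_t)\ge\ip{q^\star}{M_t}-\min_iM_t(i)
=\sum_{i:\,q^\star(i)>0}q^\star(i)\log\frac{\max_jp_{t+1}(j)}{p_{t+1}(i)},
\]
and the right side has a positive limit.
So $s_t\to\infty$, and it remains to show that $s_t=O(\sqrt t)$.

For large $u$, the coefficient $\alpha_u$ is at most a constant times $e_u+d_u$.
Then \eqref{eq:late} gives $\Delta\Phi_u\le\alpha_ue_u-c'\alpha_u^2$ for some $c'>0$.
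Sum this over the rounds $u\le t$ with $s_{u-1}\ge s_t/2$.
In those rounds $e_u\le2\bar\Phi/s_t$, and for large $t$ their coefficients sum to a number in $[s_t/3,s_t/2]$.
So their squared coefficients sum to at most $2\bar\Phi/c'$.
The Cauchy--Schwarz inequality now gives $s_t^2/9\le2t\bar\Phi/c'$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:attain} (matrices that attain the ledger)}

\begin{lemma}[Rounding]\label{lem:round}
Let $v\in[-1,1]^n$ and $c^{(0)},\dots,c^{(j)}\in\R^n$.
There is $h\in\{-1,+1\}^n$ with $\ip{c^{(0)}}{h-v}\le0$ and $|\ip{c^{(l)}}{h-v}|\le2j\|c^{(l)}\|_\infty$ for $1\le l\le j$.
\end{lemma}

\begin{proof}
Minimize $\ip{c^{(0)}}x$ over the $x\in[-1,1]^n$ that satisfy $\ip{c^{(l)}}{x-v}=0$ for $1\le l\le j$.
The minimum is attained at a vertex, and a vertex has at most $j$ coordinates in $(-1,1)$.
Move each of these to an endpoint without increasing $\ip{c^{(0)}}x$.
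\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
\emph{Constants and notation.}
Let $\Lambda(x):=e^{14x}+e^{-14x}$ and $K:=114\,\Lambda(\log4)$.
Define $\sigma>0$ by $12\sqrt{K\sigma}=1/5000$.
We take $\alpha_0$ small enough in terms of $K$ and $\sigma$, and then $T_0$ large enough.
Put $\zeta:=T^{-6}$, so that $\xi=3\zeta$.

Let $\nu$ equal $(1+\beta)/n$ on half of the rows and $(1-\beta)/n$ on the other half.
Here $\beta\in(0,1/2)$ is chosen so that $\KL(\nu\|p_1)=\sigma$, where $p_1$ is uniform.
Write $\E$ for the average under $\nu$, and set
\[
w_t:=\frac{p_t}\nu,\qquad z_t:=\frac\nu{p_t},\qquad \ell_t:=\log z_t,\qquad
\Psi_t:=\E\,\ell_t=\KL(\nu\|p_t),\qquad U_t:=\E\,\Lambda(\ell_t).
\]
We construct columns for as long as the proposals are regular, up to round $T$.
We maintain the invariant
\begin{equation}\label{eq:inv}
U_t\le K,\qquad\qquad|\Psi_t-\Psi_{t-1}|\le\zeta\quad(t\ge2).
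\end{equation}
It holds for $t=1$, because $|\ell_1|\le\log2$.
It implies that $\E w_t^j\le K$ and $\E z_t^j\le K$ for $0\le j\le14$, and that $\Psi_t\in[\sigma/2,2\sigma]$.
We will twice use the inequality
\begin{equation}\label{eq:hell}
x-1-\log x\ge(\sqrt x-1)^2\qquad(x>0),
\end{equation}
which is equivalent to $\log\sqrt x\le\sqrt x-1$.

\emph{Step 1: the fractional column.}
Suppose that \eqref{eq:inv} holds up to index $u\le T$ and that $\ha_1,\dots,\ha_u$ is regular.
Let $\hat a_u$ be the pressure at edge $\rho$ and coefficient $\ha_u$.
For these values the factor $1-f^2$ in the definition of $Q$ lies in $[1/2,1]$, so
\begin{equation}\label{eq:nominal}
\ha_u/4\le\rho-\hat a_u\le\ha_u/2 .
\end{equation}
Define
\begin{gather*}
\tilde z_u:=\min\{z_u,\ha_u^{-1/2}\},\qquad
b_u:=\E[w_u\tilde z_u],\qquad
G_u:=\E\tilde z_u-b_u,\\
\delta_u:=\frac{\rho-\hat a_u}{G_u},\qquad
v_u:=\rho+2\zeta-\delta_u(\tilde z_u-b_u).
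\end{gather*}
We have $0\le z_u-\tilde z_u\le\ha_u^6z_u^{13}$.
H\"older's inequality therefore gives
\begin{equation}\label{eq:trunc}
0\le\E[\varphi\,(z_u-\tilde z_u)]\le K\ha_u^6\qquad\text{for }\varphi\in\{1,w_1,\dots,w_u\}.
\end{equation}
In particular $0\le1-b_u\le K\ha_u^6\le1/2$ and $|G_u-(\E z_u-1)|\le K\ha_u^6$.

Since $z-1\ge\log z$, we have $\E z_u-1\ge\Psi_u$.
Since $\E w_u=1$, \eqref{eq:hell} gives $\E(\sqrt{w_u}-1)^2\le\Psi_u$.
The identity $|z_u-1|=|\sqrt{w_u}-1|\,(z_u+\sqrt{z_u})$ and the Cauchy--Schwarz inequality then give $\E z_u-1\le2\sqrt{K\Psi_u}$.
Hence $\sigma/4\le G_u\le3\sqrt{K\sigma}$, and by \eqref{eq:nominal},
\begin{equation}\label{eq:delta}
5000\,\ha_u\le\delta_u\le2\ha_u/\sigma .
\end{equation}
It follows that $|v_u-\rho-2\zeta|\le2\sqrt{\alpha_0}/\sigma\le1/10$, so $v_u\in[1/10,1]^n$.
By construction,
\[
\ip{p_u}{v_u}=\rho+2\zeta,\qquad\ip\nu{v_u}=\hat a_u+2\zeta .
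\]

\emph{Step 2: rounding.}
Apply Lemma~\ref{lem:round} to $v_u$, with $c^{(0)}=\nu\Lambda'(\ell_u)$ and the $2u$ test vectors
\[
\nu,\qquad p_t\ \ (t\le u),\qquad p_uh_t\ \ (t<u).
\]
Call the result $h_u$.
We have $\nu(i)\le T^{-8}$ and $p_t(i)^{14}=\nu(i)^{13}\cdot\nu(i)w_t(i)^{14}\le KT^{-104}$.
So each test vector $c$ satisfies
\begin{equation}\label{eq:test}
|\ip c{h_u-v_u}|\le4TK^{1/14}T^{-104/14}\le\zeta .
\end{equation}
In particular $\rho+\zeta\le r_u\le\rho+3\zeta$, and so $|\alpha_u-\ha_u|\le6\zeta$.
By its integral formula, the pressure is $\frac12$-Lipschitz in the coefficient and $2$-Lipschitz in the edge on $[0,1/2]$.
Therefore
\begin{equation}\label{eq:close}
|a_u-\hat a_u|\le9\zeta,\qquad|\ip\nu{h_u}-\hat a_u|\le3\zeta .
\end{equation}
Together with \eqref{eq:nominal} and $1/T\le\ha_u\le\alpha_0$, this proves (ii).

\emph{Step 3: the invariant persists.}
By \eqref{eq:kl} and \eqref{eq:close}, $|\Psi_{u+1}-\Psi_u|\le12\zeta\alpha_u\le\zeta$.

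The increment $\ell_{u+1}-\ell_u=\alpha_u(h_u-a_u)$ has absolute value at most $3\ha_u\le1/14$.
It differs from $\ha_u(h_u-\rho-2\zeta)$ by at most $12\zeta+\ha_u(\ha_u/2+11\zeta)\le\ha_u^2$.
We also have $|\Lambda'|\le14\Lambda$, and $\Lambda''(x+x')\le196e\,\Lambda(x)$ for $|x'|\le1/14$.
Taylor's formula and the choice of $c^{(0)}$ now give
\begin{align*}
U_{u+1}&\le U_u+\ha_u\,\E[\Lambda'(\ell_u)(h_u-\rho-2\zeta)]+2500\,\ha_u^2U_u\\
&\le U_u-\ha_u\delta_u\,\E[\Lambda'(\ell_u)(\tilde z_u-b_u)]+2500\,\ha_u^2U_u .
\end{align*}
On a row with $|\ell_u|\ge\log4$, the factors $\Lambda'(\ell_u)$ and $\tilde z_u-b_u$ have the same sign.
Their absolute values are at least $7\Lambda(\ell_u)$ and $1/4$, respectively.
On the other rows their product is at least $-56\Lambda(\ell_u)$.
So on every row the product is at least $\Lambda(\ell_u)-K/2$.
Using \eqref{eq:delta} and $\ha_u\delta_u\le1$,
\[
U_{u+1}\le\Bigl(1-\frac{\ha_u\delta_u}2\Bigr)U_u+\frac{\ha_u\delta_u}2K\le K .
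\]
This completes the construction and proves (i).

\emph{Step 4: old columns under later weights.}
Fix $t<u\le T'$.
For a sign vector the update can be written as
\[
p_{u+1}=p_u\bigl(1-\chi_u(h_u-r_u)\bigr),\qquad
\chi_u:=\frac{\sinh\alpha_u}{\cosh\alpha_u-r_u\sinh\alpha_u}\in[0,1].
\]
Let $\nu_u:=p_u\tilde z_u/b_u\in\Delta_n$ and $\lambda_u:=\chi_u\delta_ub_u\in[0,1]$.
Use \eqref{eq:test} for the test vector $p_uh_t$, together with $|r_u-\rho-2\zeta|\le\zeta$.
This gives
\begin{equation}\label{eq:share}
\bigl|\ip{p_{u+1}}{h_t}-(1-\lambda_u)\ip{p_u}{h_t}-\lambda_u\ip{\nu_u}{h_t}\bigr|\le2\zeta .
\end{equation}
Since $b_u\nu_u\le\nu$, regularity gives $\|\nu_u-\nu\|_1\le2(1-b_u)\le2K\ha_t^3$.
By \eqref{eq:nominal} and \eqref{eq:close}, $\ip{\nu_u}{h_t}$ therefore lies in the interval
\[
I_t:=[\rho-2\ha_t,\ \rho-\ha_t/5].
\]
The starting value $\ip{p_{t+1}}{h_t}=f_t(0)$ lies in $[r_t-\alpha_t,a_t]\subseteq I_t$.
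By \eqref{eq:share}, the distance from $\ip{p_u}{h_t}$ to $I_t$ grows by at most $2\zeta$ per round, so it never exceeds $2T^{-5}$.
Thus
\begin{equation}\label{eq:past}
0<\ip{p_u}{h_t}\le\rho-\ha_t/6\qquad(t<u).
\end{equation}

\emph{Step 5: new columns under earlier weights.}
Again fix $t<u\le T'$, and put $x:=w_tz_u$.
By \eqref{eq:past}, $r_t>\rho$, and the Cauchy--Schwarz inequality,
\[
\frac{\ha_t}6\le\ip{p_t-p_u}{h_t}\le\E|w_t-w_u|
=\E\bigl[|\sqrt x-1|\,(\sqrt{w_tw_u}+w_u)\bigr]\le2\sqrt{K\,\E(\sqrt x-1)^2}.
\]
Also $\E\log x=\Psi_u-\Psi_t\ge-T^{-5}$.
Combining these with \eqref{eq:hell}, \eqref{eq:trunc} and regularity,
\[
\E[w_t\tilde z_u]-b_u\ge\E x-1-K\ha_t^3
\ge\frac{\ha_t^2}{144K}-T^{-5}-K\ha_t^3\ge\frac{\ha_t^2}{200K}.
\]
Hence, by \eqref{eq:test} and \eqref{eq:delta},
\[
\ip{p_t}{h_u}\le\rho+3\zeta-\frac{\delta_u\ha_t^2}{200K}\le\rho+3T^{-6}-\frac{T^{-3}}{200K}<\rho .
\]
Finally, $\ip{p_t}{h_u}\ge1/10-\zeta>0$.
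Together with \eqref{eq:past}, this proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:attain}]
Let $n=2T^8$, $k=2T^2$ and $D=\lfloor m/(nk)\rfloor-3$.
Choose $C_0$ so large that $D\ge\sqrt m$ and $\log(4nk)\le\frac{\gamma_0}8\log m$.
The row set is $[D+3]\times[n]\times[k]$, and each column will depend on only one of the three coordinates.
The weights are then always a product distribution.
Playing a column changes only the factor it depends on, and the minimum of $M_t$ is the sum of the minima in the three factors.

\emph{The opening block.}
Call three points of $[D+3]$ hard.
There are three opening columns, each equal to $-1$ on one hard point and $+1$ elsewhere.
Run the rule for $T$ rounds on the full row set with only these columns, and let $r_1',\dots,r_T'$ be the best edges.

For large $T$, the interval $[\frac13+\frac{\gamma_0}2,\frac13+\gamma_0]$ contains more than $T$ multiples $\rho$ of $T^{-2}$, and the intervals $(\rho,\rho+\xi]$ are disjoint.
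Choose such a $\rho$ whose interval contains none of the $r_t'$.
Let $\tau\le T$ be the largest index such that $r_t'>\rho+\xi$ for all $t\le\tau$.
Then $\tau\ge1$, because $r_1'=1-2/(D+3)$.
If $\tau<T$, then $r_{\tau+1}'\le\rho$.

\emph{The other blocks.}
Continuing the rule after these $\tau$ rounds, with columns that depend on the second coordinate, defines a coefficient rule on $n$ rows.
The middle block consists of the columns that Proposition~\ref{prop:core} supplies for this rule.
The witness block consists of the $k$ cyclic shifts of a sign vector on $[k]$ with $k(1+\rho)/2$ positive entries.
Finally, add the negation of every column.

The average of the witness columns is $\rho$ on every row.
Now consider the product of the uniform distribution on the hard points, the distribution $\nu$, and the uniform distribution on $[k]$.
Under it, every column has edge at most $\rho$ in absolute value.
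So the maximum margin is exactly $\rho$.

\emph{The exhaustive run.}
We check by induction that the learner plays the $\tau$ opening rounds and then the middle columns in order, until round $T$ or the end of the middle block.
During these rounds the witness columns have edge $\rho$ and the middle columns have positive edge, so their negations are never chosen.
If $\pi_1,\pi_2,\pi_3$ are the weights of the hard points, the opening columns have edges $1-2\pi_j$.
Their negations are never chosen either, since $2\max_j\pi_j-1<1-2\min_j\pi_j$.

In rounds $t\le\tau$ the second factor is uniform.
Every middle column then has edge at most $\rho+\xi<r_t'$.
Afterwards the opening columns keep edges at most $r_{\tau+1}'\le\rho$.
By Proposition~\ref{prop:core}, the next middle column is then the only column with edge above $\rho$.
By part (i) of that proposition, the middle block lasts as long as the proposals are regular.

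\emph{The deficit.}
The opening columns average to $1/3$ over the hard points, which gives (i).
Suppose $\tau<T$.
After round $\tau$, each hard point has weight at least $(1-\rho)/2\ge1/4$.
Some hard point has $M_\tau\ge S/3$, so the sum of $e^{-M_\tau}$ over the first factor is at most $4e^{-S/3}$.
The other $D$ points carry at most a quarter of this sum, so $De^{-S}\le e^{-S/3}$.
This gives (ii).
It also gives
\[
\Phi_\tau\le\gamma S+\log(4nk)\le\tfrac32\gamma S .
\]

In (iii), the bounds on $r_u$ and $a_u$ come from Proposition~\ref{prop:core}.
They imply $Y_t\ge\gamma S$, and then \eqref{eq:phi} gives $\Phi_t=\Phi_\tau+Y_t-\gamma S\le\frac32Y_t$.
In the second factor, the average of $\exp(-\sum_{u=\tau+1}^t\alpha_uh_u)$ equals $\exp(-\sum_{u=\tau+1}^t\alpha_ua_u)$.
Hence $\min_iM_t(i)\le S/3+\sum_{u=\tau+1}^t\alpha_ua_u$, which is the lower side of \eqref{eq:twosided}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
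Take $C=4C_0$, $c=\gamma_0^2/448$ and $T=\lfloor c\,\eps^{-3}\log m\rfloor$.
For $\eps_0$ small enough,
\[
\eps\le\gamma_0/4,\qquad T\ge\max\{T_1,1/\eps\},\qquad\xi\le\eps^2/3,\qquad m\ge T^{C_0}.
\]
The last inequality holds because $\log T\le\log\log m+3\log(1/\eps)$.
Apply Theorem~\ref{thm:attain} to arc-gv.
For $t\le\tau$ we have $\rho-\mu_t\ge\gamma>\eps$, so assume $\tau<T$.

Put $y_t:=Y_t/s_t$, so that $y_\tau=\gamma$.
We prove the following statements by induction on $t\in[\tau,T]$:
\begin{enumerate}[label=(\alph*)]
\item $y_\tau\ge\dots\ge y_t>\eps$, and $y_{u-1}\le\ha_u\le2y_{u-1}$ for $\tau<u\le t$;
\item $Y_t^2/(s_t+4Y_t)\ge\gamma^2S/2$;
\item $y_t^{-3}\le\gamma^{-3}+28(t-\tau)/(\gamma^2S)$.
\end{enumerate}
Statement (a) makes the proposals regular.
Indeed, they lie in $[1/T,\alpha_0]$, and $\ha_{u'}\le2\ha_u\le\sqrt{\ha_u}$ for $u\le u'$.
So (a) and \eqref{eq:twosided} give $\rho-\mu_t\ge y_t>\eps$, which is the theorem.
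All three statements hold at $t=\tau$.

Assume them at $t-1$, and abbreviate $y=y_{t-1}$, $Y=Y_{t-1}$ and $s=s_{t-1}$.
By \eqref{eq:target} and \eqref{eq:twosided},
\[
y\le\rho-\theta_t\le\tfrac32y .
\]
For $r\in[\rho,\rho+\xi]$ it follows that $y\le r-\theta_t\le1.6\,y$.
On $[\theta_t,r]\subseteq[0,0.44]$ the slope of $\artanh$ lies in $[1,1.25]$.
Hence $y\le A_t(r)\le2y$, and the cap is inactive.
The proposals through round $t$ are therefore regular.
Theorem~\ref{thm:attain} gives $r_t\in(\rho,\rho+\xi]$, so $\alpha_t\le2y$.

Here $f_t(0)=\theta_t$, $f_t(1)=r_t$ and $|f_t''|\le\alpha_t^2$.
The trapezoid rule gives $a_t\le\frac12(r_t+\theta_t)+\alpha_t^2/12$.
Using $\xi\le y^2/3$ and Lemma~\ref{lem:step},
\[
\frac{y(1-y)}2\le\frac y2-\frac\xi2-\frac{y^2}3\le\rho-a_t\le\frac{\alpha_t}2\le y .
\]
Let $\Delta:=Y_t-Y=\alpha_t(\rho-a_t)$.
The upper bound gives $y_t\le y$.
The lower bound gives $\alpha_t\le\Delta(2/y+4)$, and so
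\[
\frac{s_t+4Y_t}{s+4Y}=1+\frac{\alpha_t+4\Delta}{s+4Y}\le1+\frac{2\Delta}Y\le\frac{Y_t^2}{Y^2}.
\]
This proves (b).

By (b) at $t-1$, we have $y^2s\ge\gamma^2S/2$.
Hence $\alpha_t/s\le4y^3/(\gamma^2S)\le1$.
Since $Y_t\ge Y$, and $(1+x)^3\le1+7x$ on $[0,1]$,
\[
y_t^{-3}\le y^{-3}\Bigl(1+\frac{\alpha_t}s\Bigr)^3\le y^{-3}+\frac{28}{\gamma^2S}.
\]
This proves (c).
Finally, $\gamma\ge2\eps$ and $\gamma^2S\ge\frac18\gamma_0^2\log m$.
So (c) and the choice of $T$ give $y_t^{-3}\le(\frac18+\frac12)\eps^{-3}$.
Thus $y_t>\eps$, which completes (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:schedule}]
The upper bound is \eqref{eq:ledger} with $Q_u\le1/2$ and $r_u\ge\rho$.
For the lower bound, apply Theorem~\ref{thm:attain} to the constant functions $A_t\equiv\alpha_t$.
For $t\le\tau$ the gap is at least $\gamma\ge c_0$.
For $t>\tau$ we have $S\ge\frac14\log m+\frac12V_\tau$, and hence
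\[
Y_t\ge\gamma S+\tfrac15(V_t-V_\tau)\ge c_0(\log m+V_t).
\]

Put $W_t:=\frac14\sum_{u\le t}(s_u/u)^2$.
Hardy's inequality \cite[Theorem~326]{HLP52} states that $W_t\le V_t$.
Whenever $\rho-\mu_t<c_0$, we therefore have
\[
\frac1{t^2(\rho-\mu_t)^2}\le\frac{4(W_t-W_{t-1})}{c_0^2(\log m+W_t)^2}
\le\frac4{c_0^2}\Bigl(\frac1{\log m+W_{t-1}}-\frac1{\log m+W_t}\Bigr).
\]
The right side is nonnegative for every $t$ and telescopes, which gives the bound on the sum.

For the last claim, either $B\ge c_0T^{1/4}/\sqrt{\log m}$, or every $t\in[\sqrt T,T]$ appears in the sum.
In the second case $B^{-2}\sum_{\sqrt T\le t\le T}t^{-1}\le4/c_0^2$.
Both cases give $B=\Omega(\sqrt{\log T})$.
\end{proof}

\end{document}
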